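\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Strong Duality of Conic AC Optimal Power Flow in Radial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of the theorem of Cao, Wang and Zeng on the strict feasibility and strong duality of the conic relaxation of AC optimal power flow, and of its restricted form, in radial networks. A strictly feasible point is given by one explicit formula, with no recursion over the network. The formula requires a single local condition, which is weaker than each of the original ones.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onic} relaxation turns AC optimal power flow (OPF) in a radial network into a convex program \cite{jabr,farivar}, whose dual is used in pricing, decomposition and robust optimization. Cao, Wang and Zeng \cite[Theorem~1]{cao} proved that, under any of three conditions on the network data, this relaxation and a restriction of it are strictly feasible, and hence have strong duality. An extended version of their work appeared as \cite{caoj}. Xu \emph{et al.} \cite{xu} later argued that strong duality holds in general, and attributed the gaps reported in the literature to an incorrect dual.\footnote{Our descriptions of \cite{caoj,xu} rest on their abstracts. The theorem proved here, and the proof we compare with, are those of \cite{cao}.} Boundedness of the feasible set is another known route to equal optimal values (the Clark--Duffin theorem, see \cite{ajayi}). Such general results cannot give strict feasibility, which may fail without conditions on the injection bounds (Remark~\ref{rmk:sharp}).

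The proof in \cite{cao} changes variables twice and then selects one parameter per branch, working from the leaves to the root. Each selection depends on those made downstream, and two of the three conditions need the selected values to remain nonnegative. In this letter, we instead prescribe that a branch of impedance $z$ at depth $d$ draws the power $\varepsilon^{d}z$ from its parent node. All children of a node have the same depth, so the power of $\varepsilon$ factors out of each balance equation, and the nodes decouple. The changes of variables, the recursion and the sign tracking are then unnecessary.

We keep two ideas of \cite{cao}: shrinking toward the no-load point, and setting the active or the reactive injection to zero at each node. Perturbation by successive powers of $\varepsilon$ is a classical device in linear programming \cite{charnes}. The only result we quote in the proof is Slater's theorem, which \cite{cao} also uses.

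\section{Conic Branch Flow Model}
Let the network be a tree with root $0$ and other nodes $\mathcal{N}^+=\{1,\dots,n\}$. We write $k\to i$ if $k$ is a child of $i$. The branch from $i\in\mathcal{N}^+$ to its parent is also indexed by $i$, and has impedance $z_i=r_i+\mathbf{i}x_i$. The depth $d_i\ge1$ is the number of branches between $i$ and $0$.

The variables are the branch flows $S_i\in\mathbb{C}$, the injections $s_i\in\mathbb{C}$, and the squared current and voltage magnitudes $\ell_i,v_i\in\mathbb{R}$. The root voltage $v_0$ is fixed. For a real-valued convex function $f$, the conic relaxation \cite{farivar} of the branch flow model \cite{baran} is
\begin{align}
&\textbf{OPF-Cr}:\quad \min\ f(\mathrm{Re}(s),v,\ell)\quad\text{s.t.}\notag\\
&s_i=S_i-\sum_{k\to i}(S_k-z_k\ell_k),\label{bal}\\
&s_0=-\sum_{k\to 0}(S_k-z_k\ell_k),\label{root}\\
&v_i-v_j=2\,\mathrm{Re}(\bar z_iS_i)-|z_i|^2\ell_i\quad(i\to j),\label{drop}\\
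&0\le\ell_i\le\overline{\ell}_i,\quad \underline{v}_i\le v_i\le\overline{v}_i,\quad s_i\in B_i,\label{box}\\
&|S_i|^2\le v_i\ell_i.\label{cone}
\end{align}
Here $i$ ranges over $\mathcal{N}^+$, each $\overline{\ell}_i$ is positive, and
\[
B_i=\{p+\mathbf{i}q:\ \underline{p}_i\le p\le\overline{p}_i,\ \underline{q}_i\le q\le\overline{q}_i\}.
\]

\begin{remark}\label{rmk:free}
On a tree, any choice of $(S,\ell)$ extends uniquely to a solution of \eqref{bal}--\eqref{drop}. The resulting $s$ and $v$ are affine in $(S,\ell)$, and $(S,\ell)=0$ gives $v_i=v_0$ for all $i$.
\end{remark}

\section{Local Condition Ensuring Strong Duality}
The standing assumptions are those of \cite{cao}.
\begin{description}
\item[A1.] $f$ is bounded below.
\item[A2.] $0<\underline{v}_i<v_0<\overline{v}_i$ for all $i\in\mathcal{N}^+$.
\item[A3.] $r_i>0$ and $x_i>0$ for all $i\in\mathcal{N}^+$.
\end{description}

\subsection{Restrictions of \textbf{OPF-Cr}}
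Problem \textbf{OPF-SOCP$_1$} is \textbf{OPF-Cr} with the additional linear constraints
\begin{equation}\label{align}
S_i\in\mathbb{R}z_i,\quad\forall i\in\mathcal{N}^+.
\end{equation}
Problem \textbf{OPF-SOCP$_2$} further replaces \eqref{cone} by $|S_i|^2\le\underline{v}_i\ell_i$. Each of the three problems is \emph{strictly feasible} if it has a feasible point at which all its conic inequalities are strict. As in \cite{cao}, affine inequalities may be active.

\begin{remark}\label{rmk:coord}
In \cite{cao}, the two restrictions are written with $s$ and $v$ eliminated, in the real coordinates $\tau_i=|z_i|^2\ell_i$ and $\beta_i=\tau_i-\bar z_iS_i$. The conic inequalities there are $(\tau_i-\beta_i)^2\le v_i\tau_i$ and $(\tau_i-\beta_i)^2\le\underline{v}_i\tau_i$, which are ours multiplied by $|z_i|^2$. Strict feasibility is thus the same in both forms, and Slater's theorem applies to either.
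\end{remark}

\subsection{Strong Duality of \textbf{OPF-Cr} and Its Restrictions}
We use \emph{Slater's theorem} in the following form \cite[Theorem~28.2]{rock}. Suppose that a real-valued convex function on $\mathbb{R}^m$ is minimized under finitely many affine constraints and constraints $\|u_i\|\le h_i$, where $u_i$ and $h_i$ are affine in the variables. If the objective is bounded below and some feasible point has $\|u_i\|<h_i$ for all $i$, then \emph{strong duality} holds: the Lagrange dual has the same optimal value and attains it.\footnote{The same follows for the conic dual. For an optimal multiplier $y_i\ge0$, write $y_i\|u_i\|=\max_{\|\eta_i\|\le y_i}\eta_i^{\top}u_i$. Since these balls are compact, the maximum can be exchanged with the infimum over the primal variables \cite[Corollary~37.3.2]{rock}.} For $v>0$, the inequality $|S|^2\le v\ell$ is equivalent to
\[
\|(2\,\mathrm{Re}\,S,\ 2\,\mathrm{Im}\,S,\ v-\ell)\|\le v+\ell,
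\]
and the strict versions are equivalent too. By A1, it therefore suffices to prove strict feasibility.

For $i\in\mathcal{N}^+$, define the constants
\[
a_i=\sum_{k\to i}\frac{r_k}{r_i},\qquad b_i=\sum_{k\to i}\frac{x_k}{x_i},
\]
which are both zero at a leaf.

\begin{lem}\label{lem:1}
Suppose that the following holds at every $i\in\mathcal{N}^+$.
\begin{description}
\item[C0.] $0\in B_i$; if $a_i<b_i$, then $\underline{p}_i<0$ or $\overline{q}_i>0$; if $a_i>b_i$, then $\overline{p}_i>0$ or $\underline{q}_i<0$.
\end{description}
Then some point satisfies \eqref{bal}--\eqref{box}, \eqref{align} and $|S_i|^2<\underline{v}_i\ell_i$ for all $i\in\mathcal{N}^+$.
\end{lem}

\begin{proof}
For a real number $t_i$, let
\[
w_i=\sum_{k\to i}z_k-t_iz_i=(a_i-t_i)r_i+\mathbf{i}(b_i-t_i)x_i.
\]
The choice $t_i=b_i$ gives $w_i=(a_i-b_i)r_i$, and the choice $t_i=a_i$ gives $w_i=\mathbf{i}(b_i-a_i)x_i$. Since $r_i,x_i>0$, condition C0 says that, for one of these two choices, $B_i$ contains all sufficiently small positive multiples of $w_i$. Fix that choice, and for $\varepsilon>0$ set
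\begin{equation}\label{point}
\boxed{\ S_i=-\varepsilon^{d_i+1}t_iz_i,\qquad \ell_i=\varepsilon^{d_i}(1-\varepsilon t_i).\ }
\end{equation}
Then \eqref{align} holds. Define $s$ and $v$ by \eqref{bal}--\eqref{drop}, as in Remark~\ref{rmk:free}. Every child $k$ of $i$ has $S_k-z_k\ell_k=-\varepsilon^{d_k}z_k$ and $d_k=d_i+1$, so \eqref{bal} reads
\[
s_i=\varepsilon^{d_i+1}w_i.
\]
Hence $s_i\in B_i$ and $\ell_i>0$ for small $\varepsilon$. As $\varepsilon\to0$,
\[
\ell_i\to0,\qquad v_i\to v_0,\qquad
\frac{|S_i|^2}{\ell_i}=\frac{\varepsilon^{d_i+2}t_i^2|z_i|^2}{1-\varepsilon t_i}\to0.
\]
By A2 and $\overline{\ell}_i>0$, the finitely many remaining inequalities all hold once $\varepsilon$ is small enough.
\end{proof}

We can now prove \cite[Theorem~1]{cao}, together with the corresponding statement for \textbf{OPF-SOCP$_2$}. (That theorem refers to ``C1--C4'', but \cite{cao} defines only C1--C3.)

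\begin{thm}\label{thm:1}
Under A1--A3, \textbf{OPF-Cr}, \textbf{OPF-SOCP$_1$} and \textbf{OPF-SOCP$_2$} are strictly feasible and have strong duality if every $i\in\mathcal{N}^+$ satisfies C0. In particular, this is so if every $i\in\mathcal{N}^+$ has $0\in B_i$ and satisfies one of the following.
\begin{description}
\item[C1.] (i) $\underline{q}_i<0<\overline{q}_i$; or (ii) $\underline{p}_i<0<\overline{p}_i$; or (iii) $\underline{p}_i<0$ and $\underline{q}_i<0$; or (iv) $\overline{p}_i>0$ and $\overline{q}_i>0$.
\item[C2.] $\underline{p}_i<0$, and $r_i/x_i\ge r_k/x_k$ for all $k\to i$.
\item[C3.] $\underline{q}_i<0$, and $r_i/x_i\le r_k/x_k$ for all $k\to i$.
\end{description}
\end{thm}

\begin{proof}
The point of Lemma~\ref{lem:1} has $|S_i|^2<\underline{v}_i\ell_i\le v_i\ell_i$. It is thus strictly feasible for all three problems, and Slater's theorem applies.

Each alternative in C1 contains one inequality from each of the two pairs in C0. Under C2, summing $r_k/r_i\le x_k/x_i$ over $k\to i$ gives $a_i\le b_i$, so $\underline{p}_i<0$ yields C0. Under C3, likewise, $a_i\ge b_i$, and $\underline{q}_i<0$ yields C0.
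\end{proof}

In \cite{cao}, the requirement $0\in B_i$ is written into each of C1--C3, and the same one of the three conditions must hold throughout the network. Here the condition may vary from node to node.

\begin{remark}\label{rmk:sharp}
The sign requirements in C0 cannot be dropped for \textbf{OPF-SOCP$_1$}. Take the path $2\to1\to0$ with $B_2=\{0\}$ and $0\in B_1$. A strictly feasible point has $S_2=0$ and $\ell_2>0$, so \eqref{bal} and \eqref{align} give
\[
s_1=\ell_2\big((a_1-t)r_1+\mathbf{i}(b_1-t)x_1\big)
\]
for some real $t$. If $\underline{p}_1=\overline{q}_1=0$, this forces $b_1\le t\le a_1$. If $\overline{p}_1=\underline{q}_1=0$, it forces $a_1\le t\le b_1$. Hence C0 is necessary on this network.
\end{remark}

\begin{remark}
For \textbf{OPF-Cr} alone, it is enough that $0\in B_i$ for all $i$. Take $\ell_i=\varepsilon$ and $S_i=-\varepsilon\sum_k z_k$, where $k$ runs over the proper descendants of $i$. Then $s_i=0$ for $i\in\mathcal{N}^+$, while $v_i\to v_0$ and $|S_i|^2/\ell_i\to0$ as $\varepsilon\to0$.
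\end{remark}

\section{Numerical Illustration}
Formula \eqref{point} can be checked by hand on the path $3\to2\to1\to0$ with $z_1=z_3=0.1+0.1\mathbf{i}$ and $z_2=0.1+0.2\mathbf{i}$. Let $v_0=1$, $[\underline{v}_i,\overline{v}_i]=[0.9,1.1]$ and $\overline{\ell}_i=1$, and let $B_1=[-1,0]$, $B_2=\mathbf{i}[-1,0]$ and $B_3=\{0\}$. The pairs $(a_i,b_i)$ are $(1,2)$, $(1,\frac12)$ and $(0,0)$. Thus C0 holds at every node, although the network meets none of the conditions of \cite{cao}. Table~\ref{tab} lists the exact values for $\varepsilon=0.1$. All bounds are met, and $|S_i|^2/\ell_i\le10^{-4}<\underline{v}_i$ on every branch.

\begin{table}[!h]
\centering
\caption{A Strictly Feasible Point of a Four-Bus Network}
\label{tab}
\setlength{\tabcolsep}{1.6mm}
\begin{tabular}{cccccc}
\toprule
$i$ & $t_i$ & $S_i$ & $\ell_i$ & $s_i$ & $v_i$\\
\midrule
1 & 2 & $-0.002(1+\mathbf{i})$ & $0.08$ & $-0.001$ & $0.99760$\\
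2 & 1 & $-0.0001(1+2\mathbf{i})$ & $0.009$ & $-0.0001\mathbf{i}$ & $0.99705$\\
3 & 0 & $0$ & $0.001$ & $0$ & $0.99703$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
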